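# Rooted Species Trees as Medians of Unrooted Gene Trees: Six Taxa Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multispecies coalescent, the unrooted species tree is a median of the gene trees: it minimizes the expected quartet distance to a random gene tree. The root is also identifiable from unrooted gene trees, already on five taxa, but the statistically consistent rooting method QR-STAR (Tabatabaee, Roch and Warnow, 2023) relies on a threshold that shrinks with the number of genes. We ask whether the rooted species tree is a median too, that is, whether it can be consistently estimated by minimizing a sum over the genes of one fixed cost. We prove that this is possible exactly when there are at least six taxa. Our cost adds an explicit six-taxon penalty to the quartet distance. It has no tuning parameter, does not need the unrooted species tree as input, and tolerates locus-specific branch lengths and a positive fraction of arbitrary gene trees. Quintets cannot replace sextets, however large the tree: no rooting rule determined by finitely many fixed linear comparisons of quintet frequencies is consistent. In particular, Quintet Rooting is inconsistent, as Tabatabaee, Roch and Warnow conjectured. We also determine the least probable unrooted gene trees for every species tree with at least five taxa.

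**Keywords:** Species Tree Estimation · Rooting · Median Trees · Statistical Consistency · Multispecies Coalescent

## 1 Introduction

Many methods estimate a species tree by letting each gene tree assign a cost to each candidate and returning the candidate with the smallest total. We call such a criterion *additive* and its minimizer a *median*, without requiring the cost to be a metric. The best known example is ASTRAL [10], which uses the quartet distance and is statistically consistent for the unrooted species tree under the multispecies coalescent (MSC). Additive criteria require no branch lengths to be fitted, and each gene has a bounded influence on them.

Locating the root is more delicate. Allman, Degnan and Rhodes (ADR) [3] proved that unrooted gene tree topologies identify the rooted species tree on five or more taxa, but not on four. Quintet Rooting (QR) [14] uses their linear invariants and inequalities to score the rootings of a given tree. Tabatabaee, Roch and Warnow [12] conjectured that QR is inconsistent. They introduced a consistent variant, QR-STAR, and later bounded its sample complexity [13]. QR-STAR pools the genes and then decides which quintet frequencies should count as equal, using a threshold that tends to zero. Nothing of this kind is needed for the unrooted tree.

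This paper asks whether it is needed for the root. *Is the rooted species tree a median of the unrooted gene trees?* Identifiability does not settle the question, because one cost must work for all branch lengths at once. We obtain three main results.

- **Sextets suffice.** An explicit additive cost on six-taxon subtrees is consistent for the rooted species tree, among all rooted trees, for every $n\ge6$ (Theorems 2 and 3). It roots a given tree from $k$ genes in $O(nk)$ time. It also tolerates a positive fraction of corrupted genes, whereas an arbitrarily small fraction can move the root chosen by QR-STAR (Remark 1).
- **Quintets do not.** For every unrooted tree on $n\ge5$ taxa, every rooting rule determined by finitely many fixed linear comparisons of quintet frequencies is inconsistent (Theorem 4). This proves the conjecture of [12] and excludes every reweighting of QR. On five taxa it excludes every additive cost.
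- **The rarest gene trees have a fixed form.** The most probable gene tree can be misleading [7,8]. In contrast, the least probable unrooted gene trees form an explicit family of caterpillars that depends only on the branching at the root (Theorem 1). Our cost is built from this family.

The closest earlier work, besides [12–14], is that of ADR. They found the least probable class on five taxa, and our proof of Theorem 1 extends their "above the root" and "near the root" arguments [3]. They later used linear invariants and inequalities to show that split probabilities identify the root for generic branch lengths, with one possible six-taxon exception [4]. Cummings et al. [6] study quintet identifiability for networks. These results do not provide an additive cost. The classical additive criterion for rooted species trees, minimizing deep coalescence, is inconsistent for both rooted [15] and unrooted [2] gene trees. We know of no earlier consistent additive criterion for the rooted tree from unrooted gene tree topologies. The link between additive scores and polyhedral decision regions is familiar from property elicitation [9], and the rules in Theorem 4 are analogues of the hyperplane rules of voting theory [11].

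Section 2 fixes notation and recalls the results we use. Section 3 defines the cost, Section 4 proves the theorems, and Section 5 discusses limitations. Running times are treated in Appendix A, and the lemmas are proved in Appendix B.

## 2 Background

### 2.1 Trees and the Coalescent

All trees are binary, and their leaves are labeled by taxa. The *root split* of a rooted tree is the bipartition of the taxa at its root. If one side is a single taxon, that taxon is the *outgroup*. A pair of taxa *crosses* a bipartition if it has one member on each side. A rooted tree *displays* a quartet $ab|cd$ if its unrooted topology does.

A *cherry* of an unrooted tree $t$ is a pair of leaves $ij$ with a common neighbor, and $t/ij$ is the tree obtained by collapsing this cherry to one leaf. A tree with at least four leaves has at least two cherries, and its cherries are disjoint. It is a *caterpillar* if it has exactly two. We list the leaves of a caterpillar in order along its spine, as in $[ab|c|de]$ or $[aa'|b'|b|de]$. The only other shape on six leaves is the *snowflake* $[aa',bb',de]$, which has three cherries.

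A *model tree* $\sigma$ is a rooted topology $R$ with positive finite lengths, in coalescent units, on its internal branches. One lineage starts at each leaf. Every pair of lineages in the same branch coalesces at rate one, and the process continues above the root until one lineage remains. The *gene tree* $G$ is the unrooted topology of the resulting genealogy. A *relaxed* model tree may also have branches of length zero.

We use three standard facts, valid also for relaxed trees. Every unrooted topology has positive probability. These probabilities are continuous in the branch lengths. The restriction $G|_s$ to a set of taxa $s$ follows the MSC on $\sigma|_s$.

### 2.2 The ADR Formulas

Suppose that $\sigma$ displays a quartet on a four-taxon set $Q$, with internal path length $\ell_Q$. Each of the other two quartets on $Q$ then has probability $\frac13\exp(-\ell_Q)$ [3, Sec. 4.1]. The displayed quartet is therefore more probable than either alternative by

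$$\delta_Q=1-\exp(-\ell_Q). \tag{1}$$

We need two features of the five-taxon formulas in [3, App. B], which can also be read off from [12, App. B.2].

- **(A1)** Suppose the tree has an outgroup, and let $y$ be the length of the internal branch at the root. With the other lengths fixed, all gene tree probabilities are affine functions of $\exp(-6y)$.
- **(A2)** For the tree $(((a,b){:}x,c){:}y,(d,e){:}z)$ with $x$ fixed, all gene tree probabilities are affine functions of $\exp(-y-z)$ and $\exp(-3y-z)$.

### 2.3 QR and QR-STAR

Each rooted five-taxon topology imposes equalities and strict inequalities on the probabilities $u_1,\dots,u_{15}$ of the unrooted gene trees. Given an unrooted species tree $T$ and a set of quintets, QR scores each rooting by a weighted sum of terms $|\hat u_i-\hat u_j|$ and $\max(0,\hat u_i-\hat u_j)$. These terms penalize violations by the observed frequencies $\hat u$. QR-STAR adds a penalty for the rooted shape, which it estimates by comparing gaps between frequencies with a threshold $A(k)\to0$.

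The reason for this addition is the following configuration [12, Lemma 3(b) and App. C]. Let $de$ be a cherry of $T$, and let $F$ be the rooted subtree on the other taxa. Two of the rootings of $T$ are

$$R_0=(F,(d,e)),\qquad R_e=((F,d),e). \tag{2}$$

On five taxa, a distribution generated by $R_0$ satisfies all the equalities of $R_e$ and the weak versions of all its inequalities. This pair of trees drives both our construction and our impossibility results.

## 3 The Sextet Cost

**Definition 1 (Additive cost).** *An additive cost on a set of $n$ taxa is a real function $\mathrm{Cost}(R,t)$ of a rooted tree $R$ and an unrooted tree $t$. It is consistent if, for every model tree, the true topology is the unique minimizer of $\sum_{i=1}^k\mathrm{Cost}(\cdot,G_i)$ with probability tending to one as $k\to\infty$. Here $G_1,\dots,G_k$ are independent gene trees.*

**Definition 2 (Minimal class).** *Let $R$ be a rooted tree on at least five taxa.*

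- *If $R$ has no outgroup, $M(R)$ is the set of caterpillars whose two cherries both cross the root split.*
- *If $R$ has outgroup $e$, let $A|B$ be the root split of the subtree on the other taxa. Then $M(R)$ is the set of caterpillars in which one cherry contains $e$ and the other crosses $A|B$.*

Theorem 1 will show that $M(R)$ consists of the rarest gene trees under $R$. It is therefore natural to charge $R$ whenever one of them is observed. However, $M(R_0)=M(R_e)$: both consist of the caterpillars with $d$ and $e$ in different cherries. Trees with an outgroup thus need a different penalty.

### 3.1 The Root Penalty

Let $r$ be a rooted tree and $t$ an unrooted tree on the same six taxa. We define a penalty $W(r,t)$.

**Trees without an outgroup.** Set

$$W(r,t)=\frac{5}{|M(r)|}\,\mathbb 1\{t\in M(r)\}. \tag{3}$$

Here $|M(r)|=36$ if the root split has sizes $3|3$, and $|M(r)|=24$ if it has sizes $2|4$.

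**Trees with outgroup $e$.** For an ordering $\omega=(a,a',b,b',d,e)$ of the taxa, define the following function of an unrooted tree:

$$H_\omega=\mathbb 1_{[aa'|b'|b|de]}+\mathbb 1_{[bb'|a'|a|de]}-\mathbb 1_{[aa',bb',de]}. \tag{4}$$

Let $N(r)$ be the set of snowflakes $[aa',bb',de]$ for which $r$ does not display $aa'|bb'$. There are ten of them, two for each choice of $d$.

Call an ordering $\omega$ of such a snowflake *admissible* if $b$ descends from $\mathrm{lca}_r(a,a')$ and $a$ descends from $\mathrm{lca}_r(b,b')$, where lca denotes the lowest common ancestor. An admissible ordering exists. Indeed, if neither $b$ nor $b'$ descended from $\mathrm{lca}_r(a,a')$, then $r$ would display $aa'|bb'$, and the same holds with the pairs exchanged. Set

$$W(r,t)=\sum_{\nu\in N(r)}\ \operatorname*{average}_{\omega\text{ admissible for }\nu}H_\omega(t). \tag{5}$$

Explicitly, $W(r,t)=-1$ for $t\in N(r)$. If $t=[aa'|b'|b|de]$ and $r$ does not display $aa'|bb'$, then $W(r,t)=1$ when $b$ but not $b'$ descends from $\mathrm{lca}_r(a,a')$, and $W(r,t)=\frac12$ when both do. All other values are zero.

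### 3.2 The Optimization Problem

Let $\mathrm{QD}(r,t)$ be the number of four-taxon sets on which $r$ and $t$ display different quartets. For a set $\mathcal S$ of sextets (six-taxon sets), put

$$\mathrm{Cost}_6(r,t)=\mathrm{QD}(r,t)+W(r,t),\qquad \mathrm{Cost}_{\mathcal S}(R,t)=\sum_{s\in\mathcal S}\mathrm{Cost}_6(R|_s,t|_s). \tag{6}$$

- **Input:** unrooted gene trees $G_1,\dots,G_k$, a set $\mathcal C$ of candidate rooted trees, and a set $\mathcal S$ of sextets.
- **Output:** a tree $R\in\mathcal C$ minimizing $\sum_i\mathrm{Cost}_{\mathcal S}(R,G_i)$.

We say that $\mathcal S$ *separates* $\mathcal C$ if any two candidates differ on some sextet in $\mathcal S$. This is the analogue of the root-identifying sets of [12]. For $n\ge6$, the set of all sextets separates all rooted trees, because rooted triples determine a rooted tree. For the rootings of a given tree, $n-2$ sextets suffice (Appendix A).

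## 4 Theoretical Results

We write $\pi=\pi(\sigma)$ for the probability that no coalescence occurs below the root. If the internal branch $\beta$ has length $\lambda_\beta$ and $n_\beta$ descendant taxa, then

$$\pi=\exp\Big(-\sum_\beta\binom{n_\beta}{2}\lambda_\beta\Big).$$

Let $E_{ij}$ be the event that exactly one coalescence occurs below the root and that it joins $i$ and $j$. Let $U$ be the gene tree distribution when all lineages start in one population.

It is convenient to generate the gene tree by running the branches one at a time, in a fixed order that puts children before parents. The *first coalescence* always refers to this order.

**Lemma 1 (First coalescence).** *Let $\sigma$ be a relaxed model tree on at least four taxa. Condition on the first coalescence joining $i$ and $j$ at a point $\xi$ below the root, and call the merged lineage $x$.*

*(a) The pair $ij$ is a cherry of $G$. The rest of the process is the MSC on the relaxed tree obtained by shrinking everything already run to length zero, deleting $j$, and renaming $i$ as $x$.*

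*(b) If another taxon $c$ descends from $\xi$, the law of $G/ij$ is invariant under exchanging $x$ and $c$. It is also the gene tree law of a relaxed tree in which $\{x,c\}$ is a clade.*

**Lemma 2.** *Let $\sigma$ be a model tree on $n\ge5$ taxa with shortest internal branch length $f$.*

*(a) $U$ attains its minimum exactly on the caterpillars. On five taxa, $U\equiv\frac1{15}$. On six taxa, $U=\frac2{225}$ on caterpillars and $U=\frac3{225}$ on snowflakes.*

*(b) If every cherry of $t$ crosses the root split, then $\mathbb P(G=t)=\pi U(t)$. If a cherry $ij$ of $t$ does not cross it, then*
$$\mathbb P(G=t)\ge\pi U(t)+\mathbb P(E_{ij})\,U(t/ij).$$

*(c) If $ij$ does not cross the root split, then $\mathbb P(E_{ij})\ge\pi f$.*

The numerical values in (a) are well known; see for example [6, Remark 3.4].

### 4.1 The Least Probable Gene Trees

**Theorem 1.** *For every model tree with topology $R$ on $n\ge5$ taxa, the set of least probable unrooted gene trees is exactly $M(R)$.*

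*Proof.* The set $M(R)$ is nonempty. If $R$ has no outgroup, Lemma 2 gives $\mathbb P(G=t)\ge\pi U(t)\ge\pi\min U$. Both inequalities are tight exactly when $t\in M(R)$.

Now let $e$ be the outgroup. Let $v$ be the root of the subtree on the other taxa, with root split $A|B$. Let $\mu>0$ be the probability of no coalescence below $v$, and let $\mathbb P^*$ be the law conditional on that event. Then

$$\mathbb P(G=t)\ge\mu\,\mathbb P^*(G=t). \tag{7}$$

By Lemma 1, a coalescence below $v$ forces a cherry inside $A$ or inside $B$. Conversely, a tree with such a cherry has positive probability of arising with a coalescence below $v$. Thus (7) is tight exactly when $t$ has no such cherry.

Under $\mathbb P^*$, let $J$ count the coalescences on the branch above $v$. The choices of pairs are independent of the coalescence times. Given $J=j$, the first $j$ coalescences therefore join uniformly chosen pairs avoiding $e$, and the later ones join uniformly chosen pairs. The first $n-3$ coalescences determine $G$, and all permitted sequences of them are equally likely. Hence $\mathbb P^*(G=t\mid J=j)$ is proportional to the number $K_j(t)$ of ways to reduce $t$ to three leaves by collapsing one cherry at a time, avoiding $e$ in the first $j$ steps.

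Every restricted step offers at least one choice, and every other step at least two. Thus $K_j(t)\ge2^{\max(n-3-j,\,0)}$. Equality holds for all $j$ if $t$ is a caterpillar with $e$ in a cherry. Any other tree has at least two cherries avoiding $e$, so the inequality is strict for $j=1$. Since $\mathbb P^*(J=1)>0$, the minimizers of $\mathbb P^*$ are exactly the caterpillars with $e$ in a cherry. Those among them for which (7) is tight form $M(R)$. □

For $n=5$, this recovers the minimal classes of sizes 6, 6 and 8 that QR-STAR uses to recognize rooted shapes.

### 4.2 Statistical Consistency

The idea is that $W$ estimates the probability of no coalescence below the root. Its mean is exactly $\frac2{45}\pi$ for the true tree and is larger for every wrong rooting. For a wrong unrooted topology its mean may be smaller, but the quartet distance makes up the difference.

**Lemma 3.** *Let $\{x,c\}$ be a clade of a relaxed model tree.*

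*(a) On the taxa $x,c,c',o$, we have $\mathbb P(xc|c'o)\ge\mathbb P(cc'|xo)$.*

*(b) On the taxa $x,c,c',d,e$, we have $\mathbb P([xc|c'|de])\ge\mathbb P([cc'|x|de])$.*

**Lemma 4 (Three-tree inequality).** *Let $\sigma$ be a model tree on six taxa, ordered arbitrarily as $\omega=(a,a',b,b',d,e)$. Let $\Delta=\delta_{\{a,a',b,b'\}}$ if $\sigma$ displays $aa'|bb'$, and let $\Delta=0$ otherwise.*

*(a) We have*
$$\mathbb E H_\omega(G)\ \ge\ \frac{\pi}{225}+\frac{\mathbb P(E_{de})}{15}-\Delta .$$

*(b) If $e$ is the outgroup of $\sigma$ and $\omega$ is admissible for its topology, then $\mathbb E H_\omega(G)=\pi/225$.*

**Theorem 2 (Six taxa).** *Let $\sigma$ be a model tree on six taxa with topology $r$ and shortest internal branch length $f$. For every rooted tree $r'\ne r$,*

$$\mathbb E\,\mathrm{Cost}_6(r',G)-\mathbb E\,\mathrm{Cost}_6(r,G)\ \ge\ \tfrac{2}{27}\,\pi f. \tag{8}$$

*Proof.* We first note that

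$$\mathbb E W(r,G)=\frac{10\pi}{225}. \tag{9}$$

If $r$ has no outgroup, this follows from (3) and Lemma 2. Otherwise it follows from (5) and Lemma 4(b).

Let $\mathcal D$ be the collection of four-taxon sets on which $r$ and $r'$ display different quartets. By (1),

$$\mathbb E\,\mathrm{QD}(r',G)-\mathbb E\,\mathrm{QD}(r,G)=\sum_{Q\in\mathcal D}\delta_Q. \tag{10}$$

Each term satisfies $\delta_Q\ge1-\exp(-f)\ge f\exp(-f)\ge\pi f$.

*Case 1: $r'$ has no outgroup.* Lemma 2 gives $\mathbb EW(r',G)\ge10\pi/225$. If $\mathcal D\neq\emptyset$, then (8) follows from (9) and (10).

If $\mathcal D=\emptyset$, the two trees are different rootings of one unrooted tree, so their root splits differ. Hence some pair $ij$ crosses the root split $A'|B'$ of $r'$ but not that of $r$. By symmetry, the fraction of trees in $M(r')$ having the cherry $ij$ is $2/(|A'||B'|)\ge2/9$. By Lemma 2, each of these trees has probability at least $2\pi/225+\pi f/15$. Therefore

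$$\mathbb EW(r',G)\ge\frac{10\pi}{225}+5\cdot\frac29\cdot\frac{\pi f}{15}=\frac{10\pi}{225}+\frac{2\pi f}{27}.$$

*Case 2: $r'$ has outgroup $e$.* Apply Lemma 4(a) to each term of (5). A snowflake $[aa',bb',de]\in N(r')$ has $\Delta>0$ only if $r$ displays $aa'|bb'$. Since $r'$ does not display this quartet, its taxon set then belongs to $\mathcal D$ and avoids $e$. Each such set accounts for at most one snowflake. Combining this with (9) and (10), the left side of (8) is at least

$$\frac2{15}\sum_{d\ne e}\mathbb P(E_{de})+\sum_{Q\in\mathcal D,\ e\in Q}\delta_Q. \tag{11}$$

The quartets containing $e$ determine an unrooted tree, since they give the rooted triples of that tree when it is rooted at $e$. If the unrooted topologies of $r$ and $r'$ differ, the second sum is therefore nonempty and at least $\pi f$.

If the unrooted topologies agree, then $e$ is not the outgroup of $r$. Some taxon $d$ thus lies on the same side of the root of $r$ as $e$. By Lemma 2(c), the first term of (11) is at least $2\pi f/15$. □

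The cost does not involve the branch lengths, so these need not be shared between loci.

**Theorem 3 (Consistency and robustness).** *Let $R\in\mathcal C$ be a rooted tree on $n\ge6$ taxa, and let $\mathcal S$ separate $\mathcal C$. Let $G_1,\dots,G_k$ be independent, with $G_i$ generated by a model tree $\sigma_i$ of topology $R$. Suppose that in every $\sigma_i$ all internal branches have length at least $f>0$ and all internal nodes lie within distance $L$ of the root. Put*

$$\gamma=\tfrac2{27}f\exp(-10L).$$

*With probability at least $1-944\,|\mathcal S|\exp(-k\gamma^2/2312)$, the following statements hold, and remain true after any replacement of at most $\gamma k/68$ gene trees by arbitrary trees on the same taxa.*

*(a) For every $s\in\mathcal S$, the tree $R|_s$ is the unique minimizer of $\sum_i\mathrm{Cost}_6(\cdot,G_i|_s)$.*

*(b) $R$ is the unique minimizer of $\sum_i\mathrm{Cost}_{\mathcal S}(\cdot,G_i)$ in $\mathcal C$.*

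*In particular, when $\mathcal S$ contains all sextets, $\mathrm{Cost}_{\mathcal S}$ is a consistent additive cost.*

*Proof.* Each restriction $\sigma_i|_s$ satisfies the same bounds $f$ and $L$. At any given distance below its root, its branches carry disjoint sets of taxa, each lying on one side of the root split. These sets contain at most $\binom52=10$ pairs in total. Thus $\pi(\sigma_i|_s)\ge\exp(-10L)$.

Fix $s\in\mathcal S$ and one of the 944 rooted trees $r'\ne R|_s$ on $s$. The variables

$$D_i=\mathrm{Cost}_6(r',G_i|_s)-\mathrm{Cost}_6(R|_s,G_i|_s)$$

are independent and have mean at least $\gamma$ by Theorem 2. They lie in $[-17,17]$, because $-1\le\mathrm{Cost}_6\le16$. Hoeffding's inequality gives

$$\mathbb P\Big(\sum_iD_i\le k\gamma/2\Big)\le\exp\Big(-\frac{k\gamma^2}{2\cdot34^2}\Big).$$

Replacing at most $\gamma k/68$ gene trees changes the sum by at most $k\gamma/2$. A union bound over $s$ and $r'$ proves (a).

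Any other candidate agrees with $R$ on some sextets of $\mathcal S$ and, by (a), has strictly larger cost on the rest. The latter set is nonempty because $\mathcal S$ separates $\mathcal C$. This proves (b). □

**Remark 1.** QR-STAR has no such tolerance. Take model trees with the topologies $R_0$ and $R_e$ of (2). Draw each gene from the second with a fixed probability $\varepsilon>0$, and otherwise from the first. The two topologies agree on every quintet that does not contain both $d$ and $e$. Together with the observation after (2), this shows that on every quintet the mixture satisfies all the equalities and strict inequalities of $R_e$.

The proofs of [12, Theorems 1 and 2] use the model only through these equalities and a positive lower bound on the gaps in the inequalities. They therefore show that QR-STAR, with a root-identifying set of quintets, converges to $R_e$ for every $\varepsilon>0$. By Theorem 3, the sextet median converges to $R_0$ whenever $\varepsilon<\gamma/68$.

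### 4.3 Quintets Are Not Enough

For an unrooted tree $t$, let $v(t)\in\{0,1\}^{15\binom n5}$ record its topology on every quintet. The vector of observed quintet frequencies is $\hat v=\frac1k\sum_iv(G_i)$.

**Definition 3 (Polyhedral rule).** *A rule for rooting $T$ is polyhedral if there are finitely many affine functions $\phi_1,\dots,\phi_m$ such that the distribution of its output depends only on the signs, in $\{-,0,+\}$, of $\phi_1(\hat v),\dots,\phi_m(\hat v)$. The functions and the map from signs to output distributions may depend on $T$, but not on $k$.*

Fix positive internal branch lengths in the subtree $F$ of (2), and write

$$\sigma_0(y,z)=(F{:}y,(d,e){:}z),\qquad\sigma_e(y,z)=((F{:}y,d){:}z,e).$$

These trees give the same gene tree distribution at $z=0$. Put $Y=\exp(-y)$ and $Z=\exp(-z)$, and let $p(Y,Z)$ be the mean of $v(G)$ under $\sigma_0(y,z)$.

**Lemma 5.** *There are vectors $w_0,w_1,w_3,w_6$, independent of $Y$ and $Z$, such that*

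$$p(Y,Z)=w_0+Z\,(Yw_1+Y^3w_3)+Y^6w_6.$$

*Consequently, an affine function that vanishes at $p(Y,1)$ for all $Y\in(0,1)$ vanishes at every $p(Y,Z)$.*

**Theorem 4.** *Let $T$ be any unrooted tree on $n\ge5$ taxa. For every polyhedral rule, there is a model tree with unrooted topology $T$ on which the probability of a wrong root stays bounded away from zero as $k\to\infty$.*

*Proof.* Choose a cherry $de$ of $T$. Let $\mathcal A$ be the affine hull of the vectors $v(t)$. It contains $\hat v$ and all mean vectors, so we may discard any $\phi_j$ that is constant on $\mathcal A$. The zero sets of the remaining functions cut $\mathcal A$ into finitely many relatively open convex *chambers*. The rule has a fixed output distribution on each chamber.

*Step 1: two differently rooted model trees touch the same chamber.* Each $\phi_j(p(Y,1))$ is a polynomial in $Y$. Choose $Y=\exp(-y)\in(0,1)$ that is not a root of any of these polynomials, apart from those that vanish identically. Put $p^*=p(Y,1)$.

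For $z>0$, let $p_0$ and $p_e$ be the means of $v(G)$ under $\sigma_0(y,z)$ and $\sigma_e(y,z)$. Both tend to $p^*$ as $z\to0$. Fix $z$ small enough that every $\phi_j$ with $\phi_j(p^*)\ne0$ has the same sign at $p^*$, $p_0$ and $p_e$. If instead $\phi_j(p^*)=0$, then $\phi_j(p_0)=0$ by the choice of $Y$ and Lemma 5.

Take a chamber $C$ whose closure contains $p_e$. If $\phi_j(p_0)\neq0$, then $\phi_j$ has the same nonzero sign at $p_0$ and at $p_e$, and hence also on $C$. Thus $p_0$ satisfies the weak versions of all inequalities defining $C$. It too lies in the closure of $C$.

*Step 2: both model trees visit this chamber.* Consider either model tree, with mean $p\in\{p_0,p_e\}$. Choose a ball $B\subset C-p$ that is open in the direction space of $\mathcal A$. Since $C$ is open and convex and $p$ lies in its closure, $p+\theta B\subset C$ for all $0<\theta\le1$. Therefore

$$\mathbb P(\hat v\in C)\ge\mathbb P\big(\sqrt k\,(\hat v-p)\in B\big).$$

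Every gene tree has positive probability, so the covariance of $v(G)$ is nondegenerate on the direction space of $\mathcal A$. By the central limit theorem, the right side has a positive limit.

On $C$, at least one of $R_0$ and $R_e$ is returned with probability at most $\frac12$. The corresponding model tree has the required property. □

**Corollary 1.**

*(a) QR is inconsistent on every unrooted tree with $n\ge5$ taxa, for every choice of quintets and penalty weights. So is QR-STAR if $A(k)$ is replaced by a constant. Ties may be broken in a fixed order or uniformly at random.*

*(b) For $n\ge5$, no additive cost of the form $\sum_q\psi_q(R,t|_q)$, summed over quintets $q$, is consistent.*

*(c) For $n\ge3$, a consistent additive cost exists if and only if $n\ge6$.*

*Proof.* For (a), list all differences $\hat u_i-\hat u_j$ within quintets. For QR-STAR, also list these differences minus the constant threshold. Once the signs of the listed functions are fixed, every rooting has an affine score. Adding the pairwise differences of all these affine scores to the list shows that the rule is polyhedral. Sampling the quintets at random, independently of the data, gives a finite mixture of polyhedral rules, which is again polyhedral.

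In (b), the average cost of each rooting is linear in $\hat v$. Minimizing it, with a fixed order for ties, is a polyhedral rule.

For (c), Theorem 3 covers $n\ge6$. When $n=5$, every additive cost has the form in (b). The root is not identifiable when $n=4$ [3, Prop. 3], nor when $n=3$, where there is only one unrooted tree. □

The penalty (5) looks beyond the root split, into the topology below it. Our last result shows that some such dependence is unavoidable. Call a cost *node-local* if it has the form

$$\mathrm{Cost}(R,t)=\sum_{u}\psi(\{A_u,B_u\},t),$$

where $u$ ranges over the internal nodes of $R$ and $A_u,B_u$ are the taxon sets below its two children. This is the kind of decomposition that ASTRAL's dynamic program exploits.

**Theorem 5.** *For $n\ge5$, no node-local additive cost is consistent, even though $\psi$ may depend on the whole gene tree.*

*Proof.* Suppose that one is consistent. Fix $d$ and $e$, and put $D(t)=\mathrm{Cost}(R_e,t)-\mathrm{Cost}(R_0,t)$. The terms from the nodes of $F$ cancel, so $D$ does not depend on the topology of $F$.

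By the law of large numbers, $\mathbb ED\ge0$ under $\sigma_0(y,z)$ and $\mathbb ED\le0$ under $\sigma_e(y,z)$. By continuity, $\mathbb ED=0$ at $z=0$, for every $F$ and all remaining branch lengths. Letting those lengths tend to infinity makes $G$ converge to the unrooted topology of $R_0$. Since $F$ is arbitrary, $D$ vanishes on every tree with cherry $de$.

Now consider $\sigma_0(y,z)$ with $z>0$. If $d$ and $e$ coalesce below the root, then $D(G)=0$. Conditional on the complementary event, $G$ has the law given by $z=0$. Thus $\mathbb ED=0$ here as well. If $D$ vanishes identically, then $R_0$ and $R_e$ always tie. Otherwise $D(G)$ has positive variance, and by the central limit theorem $R_e$ has smaller total cost than $R_0$ with probability tending to $\frac12$. Both alternatives contradict consistency. □

## 5 Discussion and Concluding Remarks

Four taxa identify the unrooted species tree and make it a median. Five identify the root, but six are needed to make the rooted tree a median. The gap has a geometric cause. In the space of quintet frequencies, the distributions generated by $R_0$ lie in the affine hull of their curved boundary with $R_e$, so no fixed finite set of linear comparisons tells the two rootings apart. QR-STAR escapes this by changing its comparisons with $k$. Nonlinear criteria such as maximum likelihood also fall outside Theorem 4. On six taxa, the three-tree function (4) supplies the missing linear information.

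Our results are theoretical, and we have not tested the cost on simulated or biological data. The margin $\gamma$ is linear in the shortest branch length, whereas the path length parameter of [12] is quadratic in it. However, $\gamma$ can decay much faster with long branches, because the penalty relies on rare gene trees. We do not claim that the sample size or the tolerated fraction of errors in Theorem 3 is optimal. Since sums of consistent costs are consistent, it is natural to search among them for weights with a larger margin.

Appendix A gives a polynomial-time algorithm that finds the global optimum with probability tending to one. It does not solve the optimization problem on arbitrary inputs. Theorem 5 shows that a constrained search in the style of ASTRAL would need a richer decomposition than one term per node.

Finally, quintets identify features of phylogenetic networks that quartets do not [6]. It would be interesting to know which of those features can be recovered by an additive cost, and from subtrees of what size.

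# Supplementary Materials

## A Sextet Sampling and Running Time

Root each gene tree arbitrarily and preprocess it in $O(n)$ time for constant-time lca queries [5]. Its unrooted topology on any sextet can then be found in constant time. The total costs of all rooted trees on all sextets of $\mathcal S$ can therefore be tabulated in $O(k(n+|\mathcal S|))$ time.

**Rooting a given tree.** We adapt the linear encoding and scoring step of [14]. For each of the $n-2$ internal vertices $u$ of $T$, choose a sextet meeting all three components of $T-u$. Any two distinct edges lie in different directions from some internal vertex. The corresponding rootings induce different rooted triples within that vertex's sextet, so these sextets separate the rootings of $T$.

Moving the root across $u$ changes the rooted tree on a sextet $s$ only if $u$ is one of the four internal vertices of $T|_s$. One traversal of $T$ thus scores all rootings with $O(n)$ updates. The total time is $O(nk)$.

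**Estimating the rooted tree directly.** Use all sextets, and find a rooted tree of minimum total cost on each. This takes $O(kn^6)$ time. Apply the polynomial-time algorithm of Aho et al. [1], which decides whether a set of rooted triples is displayed by a common tree and returns one if so, to the triples of these trees. If it succeeds, the returned tree minimizes every summand of (6), so it is a certified global optimum. On the event of Theorem 3(a), the algorithm succeeds and returns $R$.

## B Proofs

### B.1 Proof of Lemma 1

*Proof.* (a) Before the first coalescence, every lineage is a single taxon, so $ij$ is a cherry of $G$. No other coalescence has occurred in the part of the tree already run. Passing the lineages through branches of length zero has the same effect. By memorylessness, the process in the remaining part is an ordinary MSC.

(b) Everything below $\xi$ has been run, so $x$ and $c$ are both joined to $\xi$ by paths of length zero. The subtree below $\xi$ can be relabeled or rearranged without changing the law. In particular, $x$ and $c$ can be exchanged or made siblings. □

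### B.2 Proof of Lemma 2

*Proof.* (a) On three taxa $U=1$. On $m\ge4$ taxa, conditioning on the first pair to coalesce gives

$$U(t)=\binom m2^{-1}\sum_{ij\text{ a cherry of }t}U(t/ij).$$

By induction, $U(t)\ge\prod_{l=4}^m2/\binom l2$. Equality requires exactly two cherries. It holds for caterpillars, since collapsing a cherry of a caterpillar with at least five leaves gives a caterpillar. The stated values follow from the recursion.

(b) The event of no coalescence below the root contributes $\pi U(t)$. On its complement, Lemma 1 gives a cherry that does not cross the root split. This proves the equality. For the inequality, the disjoint event $E_{ij}$ contributes a further $\mathbb P(E_{ij})U(t/ij)$.

(c) Both $i$ and $j$ descend from one internal branch at the root, whose length is at least $f$. Fix a point $\xi$ on that branch. The density for $ij$ to coalesce at $\xi$, with no other coalescence below the root, is $\exp(-\Lambda)$. Here $\Lambda$ is the total coalescence rate integrated below the root along this history. Merging two lineages only lowers the rates, so $\exp(-\Lambda)\ge\pi$. Integrating over $\xi$ proves the claim. □

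### B.3 Proof of Lemma 3

*Proof.* Part (a) follows from (1) and continuity.

For (b), the symmetry between $x$ and $c$ lets us compare $t=[xc|c'|de]$ with $t'=[xc'|c|de]$ instead. There are three ways to produce $t'$.

- No coalescence occurs below the root. Then $t$ and $t'$ are equally likely.
- The first coalescence joins $d$ and $e$ below the root. By Lemma 1(a) and part (a), $t$ is conditionally at least as likely as $t'$.
- The first coalescence joins $x$ and $c'$ at a point $\xi$ below the root. Since $\{x,c\}$ is a clade, $c$ also descends from $\xi$. The first coalescence therefore has the same density of joining $x$ and $c$ at $\xi$. Exchanging $c$ and $c'$ carries one conditional process to the other, and carries $t'$ to $t$.

The contributions to $\mathbb P(G=t')$ are thus matched or exceeded by disjoint contributions to $\mathbb P(G=t)$. □

### B.4 Proof of Lemma 4

*Proof.* We treat (4) together with its five-taxon version. Let $O$ denote either the cherry $de$ or the single leaf $o$ obtained by collapsing it. Put

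$$H^O=\mathbb 1_{[aa'|b'|b|O]}+\mathbb 1_{[bb'|a'|a|O]}-\mathbb 1_{[aa',bb',O]}.$$

For $O=o$, the three trees are $[aa'|b'|bo]$, $[bb'|a'|ao]$ and $[aa'|o|bb']$. Steps 1 and 2 allow relaxed model trees.

Call a coalescence *isolated* if it unites the lineages of $a$ and $a'$ at a point ancestral to neither $b$ nor $b'$, or unites those of $b$ and $b'$ at a point ancestral to neither $a$ nor $a'$. Let $I$ be the event that an isolated coalescence occurs.

Such points exist only if the species tree displays $aa'|bb'$. In that case they form the internal path of this quartet, along which the relevant pair coalesces at rate one. By (1),

$$\mathbb P(I)=\Delta. \tag{12}$$

*Step 1: the first coalescence joins $aa'$ or $bb'$ below the root.* By the symmetry of $H^O$, it suffices to consider $aa'$, merging into $x$ at a point $\xi$. The second tree in $H^O$ does not have this cherry. As a function of $G/aa'$, therefore,

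$$H^O=\mathbb 1_{[xb'|b|O]}-\mathbb 1_{[bb'|x|O]}.$$

For $O=o$, these two trees are the quartets $xb'|bo$ and $bb'|xo$. There are three cases.

1. If $b$ descends from $\xi$, the conditional mean of $H^O$ is zero. Indeed, exchanging $x$ and $b$ swaps the two trees and, by Lemma 1(b), preserves the law.
2. If $b'$ descends from $\xi$, the conditional mean is nonnegative. This follows from Lemma 1(b) and Lemma 3 with $c=b'$ and $c'=b$.
3. If neither descends from $\xi$, the coalescence is isolated, and $H^O\ge-1$.

In every case, $H^O+\mathbb 1_I$ has nonnegative conditional mean.

*Step 2: five taxa.* Given no coalescence below the root, $H^o$ has mean $(1+1-1)/15$. If the first coalescence occurs below the root and joins $aa'$ or $bb'$, Step 1 applies. If it joins any other pair, the tree $[aa'|o|bb']$ cannot occur, so $H^o\ge0$. Hence every relaxed five-taxon tree $\tau$ satisfies

$$\mathbb E_\tau\big(H^o+\mathbb 1_I\big)\ge\frac{\pi(\tau)}{15}. \tag{13}$$

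*Step 3: six taxa.* Given no coalescence below the root, $H_\omega$ has mean $(2+2-3)/225$ by Lemma 2(a). This event contributes $\pi/225$.

Otherwise, consider the first coalescence. If it joins $aa'$ or $bb'$, Step 1 applies. If it joins a pair other than $aa'$, $bb'$ and $de$, none of the three trees can occur, so $H_\omega=0$.

If it joins $de$, Lemma 1(a) leaves the MSC on a relaxed five-taxon tree $\tau$ with the same root. The function $H_\omega$ becomes $H^o$, and the event $I$ is unchanged. Moreover, $\pi(\tau)$ is the conditional probability of $E_{de}$. Integrating (13) over the location of the first coalescence shows that this case contributes at least $\mathbb P(E_{de})/15$ to $\mathbb E(H_\omega+\mathbb 1_I)$.

Summing over the cases gives

$$\mathbb E\big(H_\omega+\mathbb 1_I\big)\ge\frac\pi{225}+\frac{\mathbb P(E_{de})}{15}.$$

Together with (12), this proves (a).

For (b), the pair $de$ cannot coalesce below the root. By admissibility, every point ancestral to both $a$ and $a'$ is ancestral to $b$, and every point ancestral to both $b$ and $b'$ is ancestral to $a$. Thus case 1 of Step 1 applies whenever $aa'$ or $bb'$ coalesces first below the root. Any other first pair below the root gives $H_\omega=0$. The only nonzero contribution to the mean is $\pi/225$. □

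### B.5 Proof of Lemma 5

*Proof.* Consider the coordinates of $p(Y,Z)$ belonging to one quintet.

- If the quintet contains neither $d$ nor $e$, the restricted model tree does not involve $y$ or $z$, and these coordinates are constant.
- If it contains exactly one of them, that taxon is the outgroup of the restricted tree. The internal branch at the root has length $y$ plus a constant, and the other internal lengths are fixed. By (A1), the coordinates are affine in $Y^6$.
- If it contains both, the restricted tree has the form in (A2), with $y$ shifted by a constant. The coordinates are affine in $YZ$ and $Y^3Z$.

This proves the formula. For an affine function $\phi$, there are thus constants $c_0,c_1,c_3,c_6$ such that

$$\phi(p(Y,Z))=c_0+Z(c_1Y+c_3Y^3)+c_6Y^6.$$

If this vanishes for $Z=1$ and all $Y\in(0,1)$, then all four constants are zero. □
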